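\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vecB}{\mathbf{B}}
\newcommand{\vecG}{\mathbf{G}}
\newcommand{\vecL}{\mathbf{L}}
\newcommand{\vecX}{\mathbf{X}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecd}{\mathbf{d}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of controllability for spherical particles]{A short proof of controllability for well-separated spherical particles in a viscous fluid}
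\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one active sphere of radius $a$ and $M$ passive spheres in an unbounded Stokes fluid, in the leading-order far-field approximation, with all mutual distances kept greater than $R$. Zoppello, Shum, and Morandotti showed that this system is controllable for $M=1,2$ and $R\gg 2a$. We give a short proof of their result, based on three bracket identities and polynomial interpolation. The proof works for every $M\geq1$ and every $R\geq 3a/2$, and this bound on $R$ is optimal for the model.
\end{abstract}

\maketitle

\section{Introduction}
A sphere dragged through a viscous fluid sets in motion the particles suspended around it. It is natural to ask whether this effect is enough to bring each of them to a prescribed position, while keeping all the particles far from one another.

For one passive sphere, Walker, Ishimoto, Gaffney, and Moreau \cite{Walker} obtained a positive answer from a determinant of Lie brackets; they also discuss tracers and extensions to more spheres. For two passive spheres in the far-field model, we know of two proofs. Shum, Zoppello, Astwood, and Morandotti \cite{SZAM} build a steering strategy out of three elementary moves and six compound ones. They point to an arbitrary number of passive particles as the general problem, and observe that their strategies do not readily extend to it. Zoppello, Shum, and Morandotti \cite[Theorem~4.2]{ZSM} compute nine iterated brackets and two $6\times6$ determinants, one of which is needed for collinear configurations, and study the determinants as the radius of the spheres tends to zero. Systems with any number of singularly interacting particles have been controlled through a single particle in \cite{DG,MNR}. Those arguments bring the controlling particle very close to the others, which is not allowed here.

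In this paper we prove the controllability theorems of \cite{ZSM} without determinants or asymptotic expansions. The only tool from control theory is the Chow--Rashevskii Theorem. The argument is the same for any number of passive particles, and it applies whenever the required separation is at least $3/2$ times the radius of the spheres. The kinetic limit, which is the other subject of \cite{ZSM}, is not discussed.

The idea is as follows. The bracket of two control fields rotates the passive particles about the active one, at a rate $\omega$ that decreases with the distance. Further brackets replace $\omega$ by any polynomial in $\omega$ without constant term. If the distances are distinct, we can make this polynomial equal to $1$ at one particle and to $0$ at the others, with vanishing derivative at all of them. One more bracket with a control field then moves that particle alone, in any direction we like. If some distances coincide, a short straight motion of the active particle separates them.

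Several ingredients come from earlier work. The first bracket is computed in \cite{Walker,SZAM,ZSM}. In \cite[Section~3]{SZAM} it is interpreted as a rotation, and the monotonicity of $\omega$ is used to turn one passive particle relative to the other, after their distances from the active one have been made unequal. Generating polynomials by bracketing rotations is the method of Li and Khaneja \cite{LK} for ensembles of spins. What we add is the combination of this method with the last bracket above, which isolates one particle and yields its radial and tangential directions at once.

\section{Preliminaries}
Let $\vecg^1,\ldots,\vecg^m$ be smooth vector fields on an open set $\Omega\subseteq\R^n$, and consider the driftless system
\begin{equation}\label{eq:general}
\dot\vecz=\sum_{\ell=1}^m u_\ell\,\vecg^\ell(\vecz).
\end{equation}
For a bounded measurable control $\vecu=(u_1,\ldots,u_m)$, an absolutely continuous solution in $\Omega$ is determined by its initial value, since the fields are locally Lipschitz.

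\begin{definition}\label{def:controllable}
We write $\vecz^\circ\sim\vecz^f$ if, for some $T>0$ and some piecewise constant control, \eqref{eq:general} has a solution $\vecz\colon[0,T]\to\Omega$ with $\vecz(0)=\vecz^\circ$ and $\vecz(T)=\vecz^f$. The system is \emph{controllable} in $\Omega$ if $\vecz^\circ\sim\vecz^f$ for all $\vecz^\circ,\vecz^f\in\Omega$.
\end{definition}

The relation $\sim$ is an equivalence: the zero control fixes every point, controls can be concatenated, and $t\mapsto-\vecu(T-t)$ retraces a trajectory. Replacing $\vecu(t)$ by $\lambda\vecu(\lambda t)$, with $\lambda>0$, shows that $T$ can be prescribed.

Our convention for the Lie bracket is $[\vecX,\vecY]=(\vecX\cdot\nabla)\vecY-(\vecY\cdot\nabla)\vecX$, and $\mathfrak{g}$ denotes the real Lie algebra generated by $\vecg^1,\ldots,\vecg^m$.

\begin{theorem}[{Chow--Rashevskii, \cite[Theorem~5.9]{AS}}]\label{thm:chow}
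Let $V\subseteq\Omega$ be open and connected. If the rank condition
\begin{equation}\label{eq:rank}
\{\vecX(\vecz):\vecX\in\mathfrak{g}\}=\R^n
\end{equation}
holds at every $\vecz\in V$, then \eqref{eq:general} is controllable in $V$.
\end{theorem}

\section{The model}
We use the model of \cite[Section~3]{ZSM}. All the spheres have radius $a>0$. The active one has center $\vecx\in\R^3$, and its velocity $\vecu$ is the control. The passive ones have centers $\vecy_1,\ldots,\vecy_M\in\R^3$ and follow the Stokeslet flow of the active one:
\begin{equation}\label{eq:model}
\begin{cases}
\dot\vecx=\vecu,\\
\dot\vecy_j=\vecG(\vecy_j-\vecx)\vecu,\quad j=1,\ldots,M,
\end{cases}
\qquad
\vecG(\vecd)\coloneqq\frac{3a}{4}\bigg(\frac{\mathbb{I}}{|\vecd|}+\frac{\vecd\otimes\vecd}{|\vecd|^3}\bigg).
\end{equation}

\begin{definition}[\cite{SZAM,ZSM}]
Given $R>0$, a configuration is \emph{well separated} if all distances between the centers of distinct particles exceed $R$. The set of well-separated configurations $(\vecx,\vecy_1,\ldots,\vecy_M)$ is denoted by $\mathcal{S}_R^{1+M}$.
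\end{definition}

The open set $\mathcal{S}_R^{1+M}$ is connected. Indeed, configurations with distinct centers form the complement of finitely many linear subspaces of codimension three, so any two points of $\mathcal{S}_R^{1+M}$ are joined by a path $\gamma$ of such configurations. By compactness, $\lambda\gamma$ lies in $\mathcal{S}_R^{1+M}$ for some $\lambda\geq1$. The dilations by factors in $[1,\lambda]$ join the endpoints of $\gamma$ to those of $\lambda\gamma$ within $\mathcal{S}_R^{1+M}$.

\section{The controllability result}
Theorems~4.1 and~4.2 of \cite{ZSM} follow from the cases $M=1$ and $M=2$ of the theorem below, since they assume $R\gg2a$.

\subsection{One active and any number of passive particles}

\begin{theorem}\label{thm:main}
Let $M\geq1$, $a>0$, and $R\geq3a/2$. Given $\vecz^\circ,\vecz^f\in\mathcal{S}_R^{1+M}$ and $T>0$, there is a piecewise constant control $\vecu\in L^\infty([0,T];\R^3)$ for which \eqref{eq:model} has a unique solution $\vecz\in AC\big([0,T];\mathcal{S}_R^{1+M}\big)$ with $\vecz(0)=\vecz^\circ$, and this solution satisfies $\vecz(T)=\vecz^f$.
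\end{theorem}

\begin{proof}
We take $3a/4$ as the unit of length, so that $R\geq2$. Set $\vecd_j\coloneqq\vecy_j-\vecx$ and $r_j\coloneqq|\vecd_j|$, and use $\vecz=(\vecx,\vecd_1,\ldots,\vecd_M)$ as coordinates on $\Omega\coloneqq\mathcal{S}_R^{1+M}$. The vector field corresponding to a constant control $\vecu\in\R^3$ is
\[
\vecg_{\vecu}(\vecz)\coloneqq\big(\vecu,\vecb_{\vecu}(\vecd_1),\ldots,\vecb_{\vecu}(\vecd_M)\big),
\]
where, for $r\coloneqq|\vecd|>2$,
\[
\vecb_{\vecu}(\vecd)=\vecB(\vecd)\vecu\coloneqq\Big(\frac1r-1\Big)\vecu+\frac{\vecd\cdot\vecu}{r^3}\,\vecd.
\]
Thus the system has the form \eqref{eq:general} with $\vecg^\ell=\vecg_{\vece_\ell}$, $\ell=1,2,3$, and every $\vecg_{\vecu}$ belongs to $\mathfrak{g}$. The symmetric matrix $\vecB(\vecd)$ has the eigenvalue $2/r-1$ on $\R\vecd$ and the eigenvalue $1/r-1$ on $\vecd^\perp$. Hence it is invertible for $r>2$, and
\begin{equation}\label{eq:radial}
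\vecb_{\vecu}\cdot\nabla r=\frac{2-r}{r^2}\,\vecd\cdot\vecu.
\end{equation}

\smallskip
\noindent\emph{Step 1: three brackets.}
Let $\vecL_{\vecv}(\vecd)\coloneqq\vecv\times\vecd$ and $\omega(r)\coloneqq(2r-3)/r^4$. For all $\vecu,\vecv,\vecw\in\R^3$ and all smooth functions $f,h$ of $r$, we have
\begin{align}
[\vecb_{\vecu},\vecb_{\vecv}]&=\omega\,\vecL_{\vecu\times\vecv},\label{eq:bb}\\
[f\vecL_{\vecv},h\vecL_{\vecw}]&=fh\,\vecL_{\vecw\times\vecv},\label{eq:LL}\\
[\vecb_{\vecu},f\vecL_{\vecv}]&=f\,\vecb_{\vecv\times\vecu}+f'\,(\vecb_{\vecu}\cdot\nabla r)\,\vecL_{\vecv}.\label{eq:bL}
\end{align}
Indeed, the product rule and \eqref{eq:radial} give
\[
\begin{split}
(\vecb_{\vecu}\cdot\nabla)\vecb_{\vecv}
={}&\frac{r-2}{r^4}(\vecd\cdot\vecu)\vecv-\frac{r-1}{r^4}(\vecd\cdot\vecv)\vecu\\
&+\Big(\frac{\vecB\vecu\cdot\vecv}{r^3}+\frac{3r-5}{r^6}(\vecd\cdot\vecu)(\vecd\cdot\vecv)\Big)\vecd.
\end{split}
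\]
The second line is symmetric in $\vecu,\vecv$ and cancels in the bracket. What remains is $\omega\big((\vecd\cdot\vecu)\vecv-(\vecd\cdot\vecv)\vecu\big)$, which is \eqref{eq:bb}. Since $\vecL_{\vecv}\cdot\nabla r=0$, the Leibniz rule reduces \eqref{eq:LL} and \eqref{eq:bL} to the case $f=h=1$, in which
\begin{align*}
[\vecL_{\vecv},\vecL_{\vecw}]&=\vecw\times(\vecv\times\vecd)-\vecv\times(\vecw\times\vecd)=(\vecw\times\vecv)\times\vecd,\\
[\vecb_{\vecu},\vecL_{\vecv}]&=\vecv\times\vecb_{\vecu}-\frac{\vecd\cdot\vecu}{r^3}\,\vecv\times\vecd-\frac{(\vecv\times\vecd)\cdot\vecu}{r^3}\,\vecd=\vecb_{\vecv\times\vecu}.
\end{align*}

\smallskip
\noindent\emph{Step 2: the rank condition holds on the open set $\Omega_*\subseteq\Omega$ where $r_1,\ldots,r_M$ are pairwise distinct.}
For a vector field $\vecX$ on $\{r>2\}$, write
\[
\widehat{\vecX}(\vecz)\coloneqq\big(\zero,\vecX(\vecd_1),\ldots,\vecX(\vecd_M)\big).
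\]
Brackets among such fields and the fields $\vecg_{\vecu}$ are computed one particle at a time, and have zero $\vecx$-component. Every vector of $\R^3$ is a cross product, so \eqref{eq:bb} gives $\widehat{\omega\vecL_{\vecv}}\in\mathfrak{g}$ for all $\vecv$. By \eqref{eq:LL} and induction, the same holds with any positive integer power of $\omega$ in place of $\omega$. Therefore
\begin{equation}\label{eq:poly}
\widehat{f\vecL_{\vecv}}\in\mathfrak{g}\qquad\text{whenever $f=P\circ\omega$ for a polynomial $P$ with $P(0)=0$.}
\end{equation}

Fix $\vecz\in\Omega_*$ and an index $j$. For $r>2$ we have $\omega>0$ and $\omega'=-6(r-2)/r^5<0$, so the numbers $0,\omega(r_1),\ldots,\omega(r_M)$ are distinct. Let $Q$ be the Lagrange polynomial that equals $1$ at $\omega(r_j)$ and vanishes at the other $M$ numbers. Put $P\coloneqq3Q^2-2Q^3$ and $f\coloneqq P\circ\omega$. Then $P(0)=0$ and, because $P'=6Q(1-Q)Q'$,
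\[
f(r_k)=\delta_{jk},\qquad f'(r_k)=0\qquad\text{for }k=1,\ldots,M.
\]
By \eqref{eq:poly}, the field $[\vecg_{\vecu},\widehat{f\vecL_{\vecv}}]$ belongs to $\mathfrak{g}$. By \eqref{eq:bL}, its value at $\vecz$ is
\[
\big(\zero,\ldots,\zero,\;\vecB(\vecd_j)(\vecv\times\vecu),\;\zero,\ldots,\zero\big),
\]
where the displayed entry is the $\vecd_j$-component. This entry is arbitrary, since $\vecB(\vecd_j)$ is invertible. As $j$ varies, these vectors span the subspace with zero $\vecx$-component, and the vectors $\vecg_{\vecu}(\vecz)$ supply the three remaining directions. This proves \eqref{eq:rank} at $\vecz$.

\smallskip
\noindent\emph{Step 3: every equivalence class of $\sim$ is open.}
Let $\vecz\in\Omega$ be arbitrary. The vectors $\vecd_j$ are distinct, so we can choose $\vecu$, outside finitely many planes, such that $(\vecd_j-\vecd_k)\cdot\vecu\neq0$ for all $j\neq k$. Let $\Phi_t$ be the local flow of $\vecg_{\vecu}$ in $\Omega$. If $j\neq k$ and $r_j=r_k$ at $\vecz$, then by \eqref{eq:radial}, along $\Phi_t(\vecz)$,
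\[
\frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}(r_j-r_k)=\frac{2-r_j}{r_j^2}\,(\vecd_j-\vecd_k)\cdot\vecu\neq0.
\]
Distances that are unequal at $\vecz$ remain so for a short time. Hence $\Phi_t(\vecz)\in\Omega_*$ for some small $t>0$. Let $V\subseteq\Omega_*$ be an open ball about $\Phi_t(\vecz)$. By Step~2 and Theorem~\ref{thm:chow}, all points of $V$ are equivalent. Then so are all points of $\Phi_t^{-1}(V)$, which is an open neighborhood of $\vecz$.

\smallskip
The equivalence classes are open and partition the connected set $\Omega$, so there is only one. Uniqueness of the solution and the freedom to prescribe $T$ were noted in Section~2.
\end{proof}

\subsection{The separation threshold and several active particles}

\begin{remark}
The bound on $R$ is optimal for \eqref{eq:model}. In the units of the proof, suppose that $0<R<2$. Formula \eqref{eq:radial} holds for all $r>0$, so along any well-separated trajectory with bounded control
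\[
\frac{\mathrm{d}}{\mathrm{d}t}(r_1-2)=-\frac{\vecd_1\cdot\vecu}{r_1^2}\,(r_1-2).
\]
This is a linear equation with a bounded coefficient, and it preserves the sign of $r_1-2$. Both signs occur in $\mathcal{S}_R^{1+M}$, so the system is not controllable there. The threshold is a feature of the far-field equations only, since the spheres already touch at distance $2a$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds, again for $R\geq3a/2$, for the model of \cite{ZSM} with $N\geq1$ active particles,
\[
\dot\vecx_i=\vecu_i\quad(i=1,\ldots,N),\qquad
\dot\vecy_j=\sum_{i=1}^N\vecG(\vecy_j-\vecx_i)\vecu_i\quad(j=1,\ldots,M),
\]
on the set of well-separated configurations of all $N+M$ particles, which is connected by the argument of Section~3. Put $\vecd_j\coloneqq\vecy_j-\vecx_1$. The fields of the control $\vecu_1$ neither move nor depend on $\vecx_2,\ldots,\vecx_N$, so Step~2 gives all directions in the variables $(\vecx_1,\vecd_1,\ldots,\vecd_M)$ wherever the $|\vecd_j|$ are distinct. The fields of $\vecu_2,\ldots,\vecu_N$ supply the remaining directions, and Step~3 applies unchanged with $\vecu_2=\cdots=\vecu_N=\zero$ in the flow $\Phi_t$.
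\end{remark}

\end{document}
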